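# A Distributed Algorithm for Solving Complex Polynomial Equations from Almost Every Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the algorithm of Mou, Liu and Morse for a linear equation, each agent averages its neighbors' estimates and projects the result on the solution set of its own rows. It is shown that this rule also solves complex polynomial equations, whose solution sets are not convex. Let $n$ equations of any prescribed degrees in $n$ unknowns be divided among two or more agents on a fixed, connected, undirected graph. For almost every system and almost every initial state, all estimates converge exponentially fast to the same solution. Projections are taken to be exact, and the original gains are halved if neighbors may update simultaneously. With slack variables and one normalizing agent, the rule finds a nonzero solution of *every* homogeneous system with fewer equations than unknowns, again from almost every initial state. If the agents know their labels and their number, and also transmit a counter, both results extend to all repeatedly jointly strongly connected sequences of directed graphs. A continuous-time version requires only Jacobians. Examples show that the first result fails over the real numbers, and also for $n+1$ consistent equations.

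**Index Terms:** Distributed Algorithms; Polynomial Equations; Nonconvex Constrained Consensus.

## I. Introduction

Mou, Liu and Morse [1] derived their distributed linear equation solver from the *agreement principle*: keep each agent on the solution set of its private equation, and drive the agents to consensus. They formulated the principle for arbitrary private equations and suggested that it might reach well beyond the linear case.

For nonlinear equations there is an evident obstacle. Two curves can approach each other without meeting, and two agents facing each other across the gap have no reason to move. The global convergence theory which grew out of [1] therefore assumes convex solution sets.

This paper shows that the obstacle disappears for almost every square system of complex polynomial equations. When agents are at rest without agreeing, their solution sets have a common tangent direction $v$. The second derivatives of the disagreement along $v$ and $\sqrt{-1}\,v$ add up to zero, and generically this makes the rest point unstable. A small modification makes the sum strictly negative, and then no genericity is needed.

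## II. The Problem

There are $m>1$ agents. Until §VII their neighbor graph $\mathbb N$ is fixed, undirected and connected. The set $\mathcal N_i$ of agent $i$'s neighbors includes $i$ and has $m_i$ elements. Agent $i$ alone knows a polynomial map $f_i:\mathbb C^n\to\mathbb C^{n_i}$, where
$$0\le n_i<n,\qquad n_1+\cdots+n_m=n .$$
Its solution set is $\mathcal V_i=f_i^{-1}(0)$. The agents are to find a point common to all the $\mathcal V_i$ by exchanging estimates.

Fix positive integers $d_1,\dots,d_n$, and let $\mathcal P$ be the vector space of systems whose $k$th equation has degree at most $d_k$. A system has *no solutions at infinity* if the homogeneous parts of degrees $d_1,\dots,d_n$ of its equations have no common zero other than $0$. We shall also consider a homogeneous problem, in which the agents hold $p\le n$ homogeneous equations in $n+1$ unknowns and seek a solution of unit length.

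Earlier work related to this problem is of four kinds.

The first concerns convex sets. Projected consensus was introduced in [2], and exponential convergence under regularity assumptions was obtained in [3] without doubly stochastic weights. The linear theory was sharpened in [4] and extended to common fixed points of paracontractions in [5]. Such fixed point sets are again convex.

The second concerns projections on nonconvex sets. Alternating and averaged projections converge linearly when started near a sufficiently regular intersection [6], [7]. From distant starting points, bounded trajectories of semialgebraic descent methods converge to critical points [8], but these need not be solutions. Many such methods avoid strict saddles [9]. The question left by these results is whether the agents can be attracted to anything other than a solution.

The third concerns consensus on manifolds [10], including almost global consensus on spheres [11]. There all agents move on the same manifold, so there is no equation to solve.

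The fourth is the centralized solution of complex polynomial systems. Generally convergent iterations [12] and continuation methods of polynomial average cost [13], [14] are known. They use Newton steps for the whole system, with step lengths chosen for the whole system. We do not compete with their complexity bounds. Our subject is what local averaging and projection can do alone.

Several ideas used below are borrowed. Adding the second variations along $v$ and $\sqrt{-1}\,v$ goes back to Andreotti and Frankel [15]. Frankel [16] used it to show that two compact complex submanifolds of complementary dimension in a positively curved Kähler manifold must meet, and this is the closest antecedent of Propositions 1 and 2. Descent along directions of negative curvature has been used to solve random real systems [17]. Lemma 4 follows the method of [8], [18]. Lemma 5 uses an indefinite Lyapunov form in the manner of [19].

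## III. The Algorithm

Write $\Pi_{\mathcal V}(q)$ for the set of points of $\mathcal V$ nearest to $q$. Agent $i$ starts at some $x_i(1)\in\mathcal V_i$. At time $t$ the agents in a set $\mathcal S(t)$ update according to
$$x_i(t+1)\in\Pi_{\mathcal V_i}\big(q_i(x(t))\big),\qquad q_i(x)=x_i-h_i\sum_{j\in\mathcal N_i}(x_i-x_j), \tag{1}$$
and the other agents keep their states. Here $h_i>0$ is a gain, and ties may be broken in any way. If $f_i$ is affine and $h_i=1/m_i$, then (1) is the rule of [1].

The *schedule* $\mathcal S(1),\mathcal S(2),\dots$ is assumed to be independent of the states. It is also assumed that, for some $T$, every agent updates at least once in any $T$ consecutive steps. The agents need not know $T$.

Let $L$ be the Laplacian of $\mathbb N$, and let $C_{\mathcal S}$ be the principal submatrix of $\mathrm{diag}\{1/h_i\}-L$ indexed by $\mathcal S$. Call the gains and schedule *admissible* if every $C_{\mathcal S(t)}$ is positive definite. Two cases are of particular interest.

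1. $h_i=1/m_i$, and no two neighbors update simultaneously. Then $C_{\mathcal S(t)}=I$.
2. $h_i=1/(2m_i)$, with any schedule, including the synchronous one. Then $C_{\mathcal S(t)}$ is strictly diagonally dominant.

In neither case does a gain depend on the equations or on the size of the network.

For the homogeneous problem, write the unknown as $\xi\in\mathbb C^{n+1}$ and introduce a slack vector $\eta\in\mathbb C^p$. Let $E_i\eta$ consist of the entries of $\eta$ belonging to agent $i$'s equations, and put
$$\mathcal W_i=\{(\xi,\eta):f_i(\xi)=E_i\eta\},\qquad \mathcal W_0=\{(\xi,\eta):|\xi|=1,\ \eta=0\}.$$
These are connected manifolds, however singular the equations may be.

Agent $i$ broadcasts an unconstrained vector $z_i\in\mathbb C^{n+1+p}$. It also keeps a private vector $w_a\in\mathcal W_a$ for each $a\in\mathcal I_i$, where $\mathcal I_1=\{0,1\}$ and $\mathcal I_i=\{i\}$ for $i>1$. When $i\in\mathcal S(t)$, it computes
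$$\begin{aligned}
w_a(t+1)&\in\Pi_{\mathcal W_a}\Big(\tfrac12w_a(t)+\tfrac12z_i(t)\Big),\qquad a\in\mathcal I_i,\\
z_i(t+1)&=z_i(t)-\frac1{2m_i+1}\Big(\sum_{j\in\mathcal N_i}\big(z_i(t)-z_j(t)\big)+\sum_{a\in\mathcal I_i}\big(z_i(t)-w_a(t+1)\big)\Big).
\end{aligned}\tag{2}$$

## IV. Organization

The two main theorems are stated in §V. In §VI both are reduced to a convergence theorem for projected consensus on manifolds {Theorem 3}. Its hypotheses are verified in §VI-A and §VI-B, and it is proved in §VI-C. Time-varying directed graphs are treated in §VII, and continuous time in §VIII.

### A. Notation

A prime denotes transposition and a star on a matrix denotes conjugate transposition. Complex spaces carry the real inner product $\langle u,v\rangle=\mathrm{Re}(\bar u'v)$. We write $L$ and $C_{\mathcal S}$ also for their Kronecker products with the identity. A subscript $\mathcal S$ selects the components indexed by $\mathcal S$.

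"Null" and "almost every" refer to Lebesgue measure, or to Riemannian volume on a manifold. We repeatedly use the fact that the preimage of a null set under a submersion is null.

## V. Operation on a Fixed Graph

The first main result is as follows.

**Theorem 1.** *Fix the degrees, the assignment of the $n$ equations to agents with all $n_i<n$, a connected undirected graph, and the gains. For almost every system in $\mathcal P$, the following holds for every admissible schedule. From almost every initial state in $\mathcal V_1\times\cdots\times\mathcal V_m$, all $x_i(t)$ generated by (1) converge exponentially fast to the same solution of the system. Each solution is reached from a set of initial states of positive measure.*

The agents may thus choose their initial states independently, from any densities on their own solution sets, and they will succeed with probability one.

The second main result has no exceptional systems.

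**Theorem 2.** *Let the agents hold any $p\le n$ homogeneous complex polynomial equations of positive degrees in $n+1$ unknowns. Fix a connected undirected graph and a schedule. From almost every initial state, all $z_i(t)$ and $w_a(t)$ generated by (2) converge to the same point $(\xi^\infty,0)$, where $\xi^\infty$ is a solution of unit length. Convergence is exponential if the Jacobian of the system has rank $p$ at $\xi^\infty$.*

Redundant equations, multiple solutions and solution sets of any dimension are allowed. By homogenization, (2) solves every system in $\mathcal P$ which has no solutions at infinity.

The next two examples show that Theorem 1 needs both the complex field and the bound on the number of equations. Both are synchronous, with $h_i=1/(2m_i)$ and unknowns $(\alpha,\beta)$.

**Example 1:** Two agents hold the real equations $\beta=\alpha^3-3\alpha+3$ and $\beta=0$, which have a simple real solution. The state $((1,1),(1,0))$ is a nondegenerate local minimum of their squared distance. Here $q_1=(1,3/4)$, whose unique nearest point on the cubic is $(1,1)$.

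**Example 2:** Three agents on a complete graph hold the complex equations $(\alpha+\beta)(\alpha+\beta-1)=0$, $\beta=0$ and $\alpha=0$, which are solved by the origin. The state $((\frac12,\frac12),(\frac14,0),(0,\frac14))$ is a nondegenerate local minimum of the sum of squared distances. Here $q_1=(\frac38,\frac38)$, whose unique nearest point in $\mathcal V_1$ is $(\frac12,\frac12)$.

In each example the given state is fixed by (1), and the update is continuous there. By (5) below, the sum of squared distances does not increase. The state is therefore Lyapunov stable, so an open set of trajectories never agrees.

The minima are nondegenerate and the nearest points are unique and nonfocal. Hence this failure persists under small changes in the coefficients, including those which keep the equations consistent.

## VI. Analysis

It is convenient to study (1) in a more general form. Attach to each vertex $i$ of a connected undirected graph a closed, embedded, real analytic submanifold $\mathcal M_i$ of one Euclidean space, and use $\mathcal M_i$ in place of $\mathcal V_i$. Call a vertex *free* if its manifold is the whole space. Let $\mathcal M=\prod_i\mathcal M_i$, and define the *disagreement*
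$$U(x)=\tfrac12\langle x,Lx\rangle=\tfrac12\sum_{\text{edges }\{i,j\}}|x_i-x_j|^2 .$$
Its gradient on $\mathcal M$ has components $g_i(x)=P_i(x_i)(Lx)_i$, where $P_i(x_i)$ is the orthogonal projection on the tangent space of $\mathcal M_i$ at $x_i$. A critical point is a *strict saddle* if the Hessian of $U|_{\mathcal M}$ there has a negative eigenvalue.

Write $G_{\mathcal S}$ for the possibly set-valued update of the vertices in $\mathcal S$. Call it *nonsingular* if $\{x:G_{\mathcal S}(x)\cap\mathcal Z\ne\emptyset\}$ is null whenever $\mathcal Z\subset\mathcal M$ is null.

The technical result we need is the following.

**Theorem 3.** *Let the gains and schedule be admissible, and suppose that*

*(a) $U$ has compact sublevel sets on $\mathcal M$;*

*(b) every critical point with $U>0$ is a strict saddle;*

*(c) every $G_{\mathcal S(t)}$ is nonsingular.*

*Then from almost every initial state, every trajectory converges to a point $(z,\dots,z)$ with $z\in\bigcap_i\mathcal M_i$. Convergence is exponential if the normal spaces of the $\mathcal M_i$ at $z$ are linearly independent.*

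It is proved in §VI-C.

### A. Equilibria Without Agreement Are Saddles

For a system in $\mathcal P$, define the $n\times n$ matrix
$$J(x)=\mathrm{column}\{Df_1(x_1),\dots,Df_m(x_m)\}.$$
Each block is evaluated at its own agent's state. For $x\in\mathbb C^{mn}$ and $\lambda=\mathrm{column}\{\lambda_1,\dots,\lambda_m\}\in\mathbb C^n\setminus\{0\}$, put
$$\Gamma(x,\lambda)=\big(\mathrm{column}\{f_1(x_1),\dots,f_m(x_m)\},\ J(x)'\lambda\big)\in\mathbb C^{2n}.$$
Call the system *regular* if

1. it has no solutions at infinity;
2. each $\mathcal V_i$ is connected, and $Df_i$ has full row rank on it;
3. zero is a regular value of $\Gamma$.

**Lemma 1.** *Almost every system in $\mathcal P$ is regular. For a regular system, $U$ has compact sublevel sets on $\mathcal M=\prod_i\mathcal V_i$, and $J(x)$ is invertible for almost every $x\in\mathcal M$.*

**Proof of Lemma 1:** Condition 1 holds unless the resultant of the leading homogeneous parts vanishes. When it holds, Bézout's theorem gives a finite, nonempty set of solutions.

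Write $f_i(x)=\psi_i(x)+A_ix-b_i$, where $\psi_i$ collects the terms of degree at least two. The rank condition holds for almost every $b_i$ by Sard's theorem.

For connectedness we use Bertini's theorem [20, Theorem 3.3.1]. It says that if a morphism from an irreducible variety to projective space has image of dimension greater than $k$, then the preimage of a general linear subspace of codimension $k$ is irreducible. Apply it to $x\mapsto(x,\psi_i(x))$ and the subspace $\{(x,y):y+A_ix=b_i\}$, which has codimension $n_i<n$. Then $\mathcal V_i$ is irreducible, hence connected, for almost every $(A_i,b_i)$.

Since $\lambda\ne0$, varying the $A_i$ changes the second component of $\Gamma$ arbitrarily. Varying the $b_i$ changes the first component arbitrarily and leaves the second alone. Condition 3 therefore holds almost everywhere by the parametric transversality theorem.

Now let the system be regular. If $U$ were bounded along a sequence in $\mathcal M$ tending to infinity, all differences $x_i-x_j$ would be bounded. Along a subsequence, all $x_i/|x_1|$ would tend to one unit vector. That vector would be a zero of every leading part, contrary to condition 1.

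Finally, $\Gamma^{-1}(0)$ is empty or is a manifold of complex dimension $mn-n=\dim\mathcal M$. Its projection to $\mathcal M$ is unchanged when $\lambda$ is rescaled, so every point is critical for this projection. The image, which is $\{x\in\mathcal M:\det J(x)=0\}$, is null by Sard's theorem. ∎

**Proposition 1.** *For a regular system and any connected undirected graph, every critical point of $U$ on $\prod_i\mathcal V_i$ with $U>0$ is a strict saddle.*

**Proof of Proposition 1:** At a critical point $x$ there are multipliers for which $U-\mathrm{Re}\sum_i\lambda_i'f_i(x_i)$ is stationary. This means that $(Lx)_i=Df_i(x_i)^*\bar\lambda_i$.

Since $U>0$, we have $Lx\neq0$, and so $\lambda\ne0$. Since the $(Lx)_i$ sum to zero, $J(x)'\lambda=0$. Thus $\Gamma(x,\lambda)=0$. Because $J(x)$ is square, there is also a $v\ne0$ with $Df_i(x_i)v=0$ for every $i$.

The Hessian is the restriction to the tangent space of
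$$Q(u)=\langle u,Lu\rangle-\mathrm{Re}\sum_i\lambda_i'D^2f_i(x_i)(u_i,u_i).$$
The vectors $\mathbf v=(v,\dots,v)$ and $\sqrt{-1}\,\mathbf v$ are tangent and lie in the kernel of $L$. Each $D^2f_i$ is complex bilinear, so
$$Q(\mathbf v)+Q(\sqrt{-1}\,\mathbf v)=0 .$$

Suppose that $Q$ is positive semidefinite. Then $Q(\mathbf v)=0$, so $\mathbf v$ is in the kernel of the associated bilinear form. Consequently the complex linear functional $\lambda_i'D^2f_i(x_i)(v,\cdot)$ has zero real part on the complex space $\ker Df_i(x_i)$, and hence vanishes there. So there are $\mu_i$ with
$$\mu_i'Df_i(x_i)+\lambda_i'D^2f_i(x_i)(v,\cdot)=0,\qquad i=1,\dots,m .$$
Together with $J(x)v=0$, this says that the nonzero covector $(\mu,v)$ annihilates the range of $D\Gamma(x,\lambda)$. That contradicts regularity. ∎

For the homogeneous problem, the same two directions give a strict inequality.

**Proposition 2.** *Take any system as in Theorem 2. Consider a connected undirected graph with one vertex for each of $\mathcal W_0,\dots,\mathcal W_m$ and any number of further free vertices. Every critical point with $U>0$ is a strict saddle.*

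**Proof of Proposition 2:** Write $(\xi_a,\eta_a)$ for the state at vertex $a$. At a critical point there are multipliers $\lambda_i$, $\mu$ and $\rho\in\mathbb R$ for which
$$\mathcal L=U-\mathrm{Re}\sum_{i=1}^m\lambda_i'\big(f_i(\xi_i)-E_i\eta_i\big)-\mathrm{Re}(\mu'\eta_0)-\frac\rho2\big(|\xi_0|^2-1\big)$$
is stationary.

Let $\Delta$ be the diagonal matrix of the $p$ degrees. Replace every $(\xi_a,\eta_a)$ by $(e^s\xi_a,e^{s\Delta}\eta_a)$. By homogeneity this preserves every constraint except $|\xi_0|=1$. Differentiating $\mathcal L$ at $s=0$ gives
$$\rho=\sum_{\text{edges }\{a,b\}}\Big(|\xi_a-\xi_b|^2+|\Delta^{1/2}(\eta_a-\eta_b)|^2\Big)\ge2U>0 .$$

The conditions $Df_i(\xi_i)v=0$, $1\le i\le m$, are $p\le n$ linear equations in $n+1$ unknowns. They therefore have a solution with $|v|=1$. Let $\mathbf v$ move every vertex by $(v,0)$.

Along $\mathbf v$ and $\sqrt{-1}\,\mathbf v$, only the last term of $\mathcal L$ can have a nonzero first derivative. Stationarity and $\rho>0$ give $\langle\xi_0,v\rangle=\langle\xi_0,\sqrt{-1}\,v\rangle=0$. So both directions are tangent to all the manifolds, including $\mathcal W_0$.

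The function $U$ is constant along both directions, and the second derivatives of the $f_i$ cancel as before. The Hessian $Q$ thus satisfies
$$Q(\mathbf v)+Q(\sqrt{-1}\,\mathbf v)=-2\rho\le-4U<0 .\qquad∎$$

### B. Updates Do Not Collapse Volume

A nearest point map on a nonconvex set may be discontinuous, and our gains are not small. So condition (c) of Theorem 3 requires proof. Throughout this subsection the $\mathcal M_i$ are connected and $C_{\mathcal S}$ is positive definite.

Let $\mathcal O_i$ be the set of points $q$ with the following two properties. First, $q$ has a unique nearest point $y$ in $\mathcal M_i$. Second, the map $(y,\nu)\mapsto y+\nu$ on the normal bundle has invertible derivative at $(y,q-y)$.

The first property holds wherever the distance to $\mathcal M_i$ is differentiable, hence almost everywhere. By Sard's theorem, $\mathcal O_i$ therefore has full measure. The nearest points to a point close to $q$ are close to $y$. So the inverse function theorem shows that $\mathcal O_i$ is open and that $\Pi_{\mathcal M_i}$ is a single-valued submersion on it. The kernel of its derivative at $q$ is the normal space at $y$.

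Let $\mathcal Z_{\mathcal S}\subset\mathcal M_{\mathcal S}\times\mathcal M_{\mathcal S}$ be the set of pairs of points whose tangent spaces are paired degenerately by $\langle\,\cdot\,,C_{\mathcal S}\,\cdot\,\rangle$. In orthonormal frames, the squared determinant of this pairing is a real analytic function on a connected manifold. It is positive on the diagonal. Hence $\mathcal Z_{\mathcal S}$ is null.

Call $x\in\mathcal M$ *good for* $\mathcal S$ if
$$q_i(x)\in\mathcal O_i\ \text{ for all } i\in\mathcal S,\qquad\big(x_{\mathcal S},G_{\mathcal S}(x)_{\mathcal S}\big)\notin\mathcal Z_{\mathcal S}. \tag{3}$$
Near such a point $G_{\mathcal S}$ is smooth. Suppose its derivative annihilates $u$. Then $u$ is supported on $\mathcal S$, and for $i\in\mathcal S$ the vector $Dq_i\,u=h_i(C_{\mathcal S}u_{\mathcal S})_i$ is normal to $\mathcal M_i$ at the updated point. By (3), $u=0$.

Thus $G_{\mathcal S}$ is a local diffeomorphism at every good point. It is therefore nonsingular whenever almost every point is good.

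**Lemma 2.** *$G_{\mathcal S}$ is nonsingular if all vertices in $\mathcal S$ are free. It is also nonsingular if the vertices in $\mathcal S$ are pairwise nonadjacent and each is adjacent to a free vertex.*

**Proof of Lemma 2:** In the first case the update is affine in $x_{\mathcal S}$ with invertible linear part, so $G_{\mathcal S}$ is a diffeomorphism.

In the second case $G_{\mathcal S}$ is a composition of single updates, so we may take $\mathcal S=\{i\}$. Let $j$ be a free vertex adjacent to $i$, and fix all components other than $x_i$ and $x_j$. The map $(x_i,x_j)\mapsto(x_i,q_i)$ is a diffeomorphism. The map $(x_i,q_i)\mapsto(x_i,\Pi_{\mathcal M_i}(q_i))$ is a submersion on $\mathcal M_i\times\mathcal O_i$. Hence (3) holds almost everywhere. ∎

In Theorem 1 there may be no free vertices. Their role is played by translations of the individual solution sets.

**Lemma 3.** *Fix the graph and the gains. For almost every system in $\mathcal P$, the Jacobian is invertible at every solution, and $G_{\mathcal S}$ is nonsingular for every $\mathcal S$ with $C_{\mathcal S}$ positive definite.*

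**Proof of Lemma 3:** Fix a regular system $f$, and let $\mathcal M$, $\mathcal O_i$ and $\mathcal Z_{\mathcal S}$ refer to it. For $\tau\in\mathbb C^{mn}$ define $f^\tau$ by $f_i^\tau(\cdot)=f_i(\cdot-\tau_i)$. Its states are $y+\tau$ with $y\in\mathcal M$. We first show that $f^\tau$ has the required properties for almost every $\tau$.

If $f^\tau$ has a solution $z$ with singular Jacobian, then $\tau=(z-y_1,\dots,z-y_m)$ for some $y\in\mathcal M$ with $\det J(y)=0$. By Lemma 1 such pairs $(y,z)$ form a null set in $\mathcal M\times\mathbb C^n$. This manifold has the same dimension as $\mathbb C^{mn}$, so the corresponding $\tau$ form a null set.

Next, $y+\tau$ is good for $\mathcal S$ exactly when the points
$$p_i=y_i-h_i\big(L(y+\tau)\big)_i,\qquad i\in\mathcal S,$$
lie in the $\mathcal O_i$ and $(y_{\mathcal S},\Pi(p_{\mathcal S}))\notin\mathcal Z_{\mathcal S}$. Here $\Pi$ projects componentwise. We claim that this holds for almost every $(y,\tau)$.

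If $\mathcal S$ omits some agent, the principal submatrix of $L$ indexed by $\mathcal S$ is invertible. So for each $y$ the affine map $\tau\mapsto p_{\mathcal S}$ is onto, and the claim follows as in Lemma 2.

If $\mathcal S$ contains all agents, the image of $\tau\mapsto p$ is the affine space
$$\Lambda_y=\{p:\ell(p)=\ell(y)\},\qquad \ell(p)=\sum_ip_i/h_i .$$
Let $\mathcal O$ be the set of $p\in\prod_i\mathcal O_i$ for which $J(\Pi(p))$ is invertible. It has full measure by Lemma 1.

Where $J(y)$ is invertible, the normal spaces at the $y_i$ are independent. As $m>1$, they have zero intersection, so the tangent spaces span $\mathbb C^n$. Thus $\ell|_{\mathcal M}$ is a submersion almost everywhere. By Fubini's theorem, $\mathcal O\cap\Lambda_y$ has full measure in $\Lambda_y$ for almost every $y$.

For $p\in\mathcal O$, the normal spaces at the components of $\Pi(p)$ span $\mathbb C^n$. Hence $\ker\ell+\ker D\Pi(p)=\mathbb C^{mn}$, and $\Pi$ restricted to $\mathcal O\cap\Lambda_y$ is a submersion into $\mathcal M$. For almost every $y$ the section of $\mathcal Z_{\mathcal S}$ over $y$ is null, and so is its preimage in $\Lambda_y$. This proves the claim.

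Let $\mathcal B$ be the set of regular systems which have a singular solution, or for which, for some relevant $\mathcal S$, the states that are not good have positive measure. It is semialgebraic, hence measurable, because a semialgebraic set has positive measure exactly when it has full dimension.

We have shown that for each regular $f$, the system $f^\tau$ lies outside $\mathcal B$ for almost every $\tau$. By Fubini's theorem there is one $\tau$ such that $f^\tau\notin\mathcal B$ for almost every $f$. Since $f\mapsto f^\tau$ is a linear bijection of $\mathcal P$, the set $\mathcal B$ is null. ∎

**Proof of Theorem 1:** For almost every system, Lemma 1, Proposition 1 and Lemma 3 supply hypotheses (a), (b) and (c) of Theorem 3. The Jacobian is invertible at each solution, so the normal spaces there are independent and convergence is exponential.

A sufficiently low sublevel set of $U$ lies in arbitrarily small disjoint balls about the finitely many zeros of $U$. By (5) below, the steps taken in such a set are too short to pass between these balls. So almost every trajectory which starts close enough to a given solution converges to it. ∎

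**Proof of Theorem 2:** Regard the $z_i$ as free vertices joined as in $\mathbb N$, and attach each $w_a$, $a\in\mathcal I_i$, to $z_i$ as a leaf. One step of (2) is then two steps of (1).

The first step updates leaves with gain $1/2$, so $C_{\mathcal S}=I$. The second updates free vertices. There $C_{\mathcal S}$ has diagonal entries at least $m_i$ and off-diagonal row sums at most $m_i-1$. So the gains and schedule are admissible.

Hypothesis (a) of Theorem 3 holds because $\mathcal W_0$ is compact and the graph is connected. Hypothesis (b) is Proposition 2, and (c) is Lemma 2. A point common to all the $\mathcal W_a$ has the form $(\xi^\infty,0)$, where $\xi^\infty$ is a unit solution.

It remains to check independence of the normal spaces when the Jacobian has rank $p$. The normals to $\mathcal W_i$ are the vectors $(Df_i(\xi^\infty)^*\lambda_i,-E_i'\lambda_i)$. Those to $\mathcal W_0$ are the vectors $(\rho\xi^\infty,\mu)$ with $\rho$ real. If a sum of such vectors is zero, then
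$$\sum_iDf_i(\xi^\infty)^*\lambda_i+\rho\xi^\infty=0 .$$
Euler's identity gives $Df_i(\xi^\infty)\xi^\infty=0$, so pairing with $\xi^\infty$ yields $\rho=0$. The rank condition then gives $\lambda=0$, and finally $\mu=0$. ∎

### C. Justification for Theorem 3

Let $c>0$ be the smallest eigenvalue of the finitely many matrices $C_{\mathcal S(t)}$. For any $e$ supported on $\mathcal S$, expanding both sides shows that
$$\sum_{i\in\mathcal S}\frac{|x_i+e_i-q_i(x)|^2-|x_i-q_i(x)|^2}{2h_i}=U(x+e)-U(x)+\tfrac12\langle e_{\mathcal S},C_{\mathcal S}e_{\mathcal S}\rangle. \tag{4}$$
An update $x^+=x+e$ minimizes (4) subject to $x+e\in\mathcal M$. Comparison with $e=0$, and the first order condition, give respectively
$$U(x^+)\le U(x)-\tfrac c2|e|^2, \tag{5}$$
$$g_i(x^+)=-P_i(x_i^+)(C_{\mathcal S}e_{\mathcal S})_i,\qquad i\in\mathcal S. \tag{6}$$

**Lemma 4.** *Under hypothesis (a), every trajectory converges to a critical point $x^\infty$ such that*
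$$x_i^\infty\in\Pi_{\mathcal M_i}\big(q_i(x^\infty)\big)\quad\text{for every } i. \tag{7}$$
*Convergence is exponential if $U(x^\infty)=0$ and the normal spaces at the limit are independent.*

**Proof of Lemma 4:** In this proof $K$ denotes various constants which do not depend on time. Divide time into blocks of $T$ steps. Let $\delta_k^2$ be the sum of the squared step lengths in block $k$, let $X_k$ be the state at its end, and put $U_k=U(X_k)$. Apply (5) to each step, and apply (6) to each vertex's last update in the block. This gives
$$U_{k-1}-U_k\ge\tfrac c2\delta_k^2,\qquad|g(X_k)|\le K\delta_k. \tag{8}$$

Let $U_\infty=\lim U_k$. If some $U_k$ equals $U_\infty$, the trajectory is eventually constant. Otherwise we use the Łojasiewicz inequality [18]: near any point $a$, a real analytic function satisfies $|U(x)-U(a)|^\theta\le K|g(x)|$ for some $\theta\in(0,1)$.

By compactness, one such inequality, with $U(a)=U_\infty$, holds at all $X_k$ with $k$ large. Put $\phi_k=(U_k-U_\infty)^{1-\theta}$. Concavity and (8) give $\delta_{k+1}^2\le K\delta_k(\phi_k-\phi_{k+1})$, and hence
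$$2\delta_{k+1}\le\delta_k+K(\phi_k-\phi_{k+1}).$$
Summation shows that $\sum_k\delta_k<\infty$, so the trajectory converges. The limit is critical by (8). It satisfies (7) because each vertex updates infinitely often and the nearest point relation is closed.

Now suppose that $U(x^\infty)=0$ and the normal spaces are independent. Near $x^\infty$, any normal vectors $\nu_i$ at the points $x_i$ satisfy $|\nu|\le K|\sum_i\nu_i|$. Write $Lx=g(x)+\nu$. The components of $Lx$ sum to zero, so $|\nu|\le K|g(x)|$. Since $U(x)\le K|Lx|^2$, it follows that
$$U(x)\le K|g(x)|^2\quad\text{near }x^\infty. \tag{9}$$
By (8), $U_k\le K(U_{k-1}-U_k)$ for large $k$. So $U_k$, $\delta_k$ and $\sum_{j\ge k}\delta_j$ all decay geometrically. ∎

The usual stable manifold argument does not apply directly at a saddle. The schedule need not be periodic, and a projection need not be differentiable there. The next lemma avoids both difficulties.

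**Lemma 5.** *Let $x^\infty$ be a strict saddle satisfying (7). It has a neighborhood such that, for each $t$, the states at time $t$ from which some trajectory remains in the neighborhood forever form a null set.*

**Proof of Lemma 5:** Choose local parametrizations $\varphi_i$ of the $\mathcal M_i$ with $\varphi_i(0)=x_i^\infty$ and $D\varphi_i(0)$ isometric. Let $\varphi$ be their product, let $H$ be the Hessian of $U\circ\varphi$ at $0$, and put $Q(d)=d'Hd$.

By (6), consecutive coordinate vectors $u,u^+$ agree outside $\mathcal S$ and satisfy
$$\nabla_{\mathcal S}(U\circ\varphi)(u^+)+D\varphi_{\mathcal S}(u^+)'C_{\mathcal S}\big(\varphi_{\mathcal S}(u^+)-\varphi_{\mathcal S}(u)\big)=0. \tag{10}$$
Put $\hat C=D\varphi_{\mathcal S}(0)'C_{\mathcal S}D\varphi_{\mathcal S}(0)$, so that $\hat C\succeq cI$. By (7), the function (4) with $x=x^\infty$ is minimized at $e=0$. The second order condition is $H_{\mathcal S\mathcal S}+\hat C\succeq0$.

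Take two solutions of (10) in a small closed ball about $0$. Let $d$ and $d^+$ be their differences before and after the step. In this proof put $e=d^+-d$, which is supported on $\mathcal S$. Subtracting the two equations gives
$$(Hd^+)_{\mathcal S}=-\hat Ce_{\mathcal S}+r,\qquad|r|\le\epsilon(|d|+|e|),$$
where $\epsilon\in(0,1]$ can be made as small as desired by shrinking the ball. Therefore
$$Q(d^+)-Q(d)=2e'Hd^+-e'He\le-c|e|^2+2\epsilon|e|(|d|+|e|).$$

Follow the difference for $T$ steps, from $d_0$ to $d_T$, and let $\delta^2$ be the sum of the $|e|^2$. Every vertex is updated in this time. So there is a constant $K$, independent of $\epsilon$, for which
$$\begin{gathered}
Q(d_T)\le Q(d_0)-c\delta^2+K\epsilon\delta(|d_0|+\delta),\\
|Hd_0|\le K\delta+K\epsilon|d_0|,\qquad|d_T|\le|d_0|+K\delta .
\end{gathered}\tag{11}$$

Let $\sigma$ be the smallest absolute value of a negative eigenvalue of $H$. Then $|Hd|^2\ge-\sigma Q(d)$ for all $d$. Put $\kappa=c\sigma/(16K^2)$. Choose $\gamma\in(0,\sigma)$, and then $\epsilon$, so that
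$$\gamma\Big(1+\frac1\kappa\Big)K^2\le\frac c4,\qquad K\epsilon\le\frac{\sqrt{\sigma\gamma}}2,\qquad K\epsilon\Big(1+\frac{2K}{\sqrt{\sigma\gamma}}\Big)\le\frac c2 .$$

Suppose that $R=-Q(d_0)\ge\gamma|d_0|^2>0$. The second inequality in (11) gives $\sqrt{\sigma R}\le K\delta+\frac12\sqrt{\sigma R}$. Hence
$$\delta^2\ge\frac{\sigma R}{4K^2},\qquad|d_0|\le\frac{2K\delta}{\sqrt{\sigma\gamma}} .$$
The first and third inequalities in (11) now yield
$$-Q(d_T)\ge R+\tfrac c2\delta^2\ge(1+\kappa)R+\tfrac c4\delta^2\ge\gamma(1+\kappa)|d_0|^2+\gamma\big(1+\tfrac1\kappa\big)K^2\delta^2\ge\gamma|d_T|^2 .$$
So the condition $-Q(d)\ge\gamma|d|^2$ is inherited from one block to the next, while $-Q(d)$ grows by at least the factor $1+\kappa$. This is impossible if both sequences stay in the ball.

Let $\mathcal E_t$ be the set of starting points at time $t$ of sequences which stay in the ball and obey (10) under the given schedule. It is compact, by a diagonal argument. Let $a$ be an eigenvector of $H$ with negative eigenvalue. Every nonzero multiple $d$ of $a$ satisfies $-Q(d)\ge\gamma|d|^2>0$. Thus $\mathcal E_t$ meets each line parallel to $a$ at most once, and it is null by Fubini's theorem. ∎

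**Proof of Theorem 3:** Countably many of the neighborhoods in Lemma 5 have interiors which cover all strict saddles satisfying (7). A trajectory converging to such a saddle stays in one of these neighborhoods from some time $t$ onward. Its state at time $t$ then lies in the corresponding null set.

By (c), applied $t-1$ times, the initial states which can lead to that set form a null set. Take the union over $t$ and over the neighborhoods. From any initial state outside this union, the limit given by Lemma 4 is not a strict saddle. By (b), $U$ vanishes at the limit. The assertion about the rate is part of Lemma 4. ∎

## VII. Time-Varying Directed Graphs

Now let the neighbor graph $\mathbb N(t)$ be directed and time-varying. As in [1], assume that the sequence is *repeatedly jointly strongly connected*. This means that, from some time on, the compositions over successive windows of some fixed length are strongly connected. Assume also that each agent knows its label and $m$.

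The agents will run (1) on a virtual complete graph with $r$ vertices, using gain $1/r$ and updating one vertex at a time in cyclic order. For the problem of Theorem 1, take $r=m$ and let agent $i$ own a vertex with manifold $\mathcal V_i$. For the homogeneous problem, take $r=m+2$. Agent $i$ then owns a vertex with manifold $\mathcal W_i$, and agent 1 also owns a vertex with manifold $\mathcal W_0$ and a free vertex.

On a complete graph an update needs only the average $s$ of all states. This can be maintained incrementally, as in [21]. Number the vertices $1,\dots,r$, with states $x_a$ and manifolds $\mathcal M_a$. Each agent stores and broadcasts a pair $(k,s)$, initially $(0,0)$. At each clock time it adopts the pair with the largest $k$ among those of its neighbors. Then, while it owns the vertex $a\equiv k+1 \pmod r$, it does the following.

1. If $k<r$, it adds $x_a/r$ to $s$.
2. If $k\ge r$, it picks $x_a^+\in\Pi_{\mathcal M_a}(s)$, adds $(x_a^+-x_a)/r$ to $s$, and replaces $x_a$ by $x_a^+$.
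3. It increases $k$ by one.

**Theorem 4.** *Suppose each agent knows its label and $m$ and follows this procedure. For almost every system in $\mathcal P$ and almost every initial state, all agents' vectors $s$ converge exponentially fast to the same solution along every repeatedly jointly strongly connected sequence. For every homogeneous system as in Theorem 2 and almost every initial state, they converge along every such sequence to a common point $(\xi^\infty,0)$, where $\xi^\infty$ is a unit solution. In this case convergence is exponential if the Jacobian has rank $p$ at $\xi^\infty$.*

**Proof of Theorem 4:** An agent's counter never decreases, and only one agent can advance a counter from $k$ to $k+1$. So each positive counter value is created at most once, and $s$ is determined by $k$. By induction, for $k\ge r$ this $s$ is the average of the virtual states after $k-r$ steps of (1).

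In each window, the set of agents whose counter is at least $k$ grows unless it is empty or contains everyone. So the largest counter increases at least once every $m$ windows, and every agent's counter grows at least linearly with time.

The virtual iteration has $C_{\mathcal S}=1$. In the first case it converges by Theorem 1. In the second it converges by Theorem 3, Proposition 2 and Lemma 2, as in the proof of Theorem 2. The virtual schedule does not depend on $\mathbb N(t)$, so neither do the exceptional sets. ∎

## VIII. Continuous Time

Finding a nearest point on a variety can be expensive. In continuous time it is unnecessary. Consider
$$\dot x_i=-P_i(x_i)\sum_{j\in\mathcal N_i}(x_i-x_j),\qquad x_i(0)\in\mathcal M_i. \tag{12}$$
When $\mathcal M_i=\mathcal V_i$, the matrix $P_i(x_i)$ is the orthogonal projection on $\ker Df_i(x_i)$. For linear equations, (12) is the flow studied in [22].

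**Corollary 1.** *On a fixed connected undirected graph, for almost every system in $\mathcal P$ and almost every initial state, (12) converges exponentially fast to agreement at a solution. For every homogeneous system and every graph as in Proposition 2, the conclusions of Theorem 2 hold for (12).*

**Proof of Corollary 1:** Equation (12) is the gradient flow of the analytic function $U$, whose sublevel sets are compact. Every trajectory therefore converges to a critical point, by Łojasiewicz's theorem [18].

The time-one map is a local diffeomorphism. At a strict saddle its derivative has an eigenvalue larger than one. By the center-stable manifold theorem [23, Theorem III.7], the points whose forward orbits stay near such a fixed point lie in a $C^1$ disc of positive codimension. The covering argument in the proof of Theorem 3 now applies. By Propositions 1 and 2, $U$ vanishes at the limit of almost every trajectory.

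When the normal spaces there are independent, (9) gives $\dot U=-|g|^2\le-U/K$ for large time. Since $|\dot x|\le|Lx|$ is bounded by a constant times $\sqrt U$, convergence is exponential. ∎

## IX. Concluding Remarks

We have shown that the agreement principle can succeed globally without convexity. Averaging and projecting solves almost every square complex polynomial system from almost every initial state. With slack variables and one normalization, it does so for every homogeneous system with fewer equations than unknowns.

Three questions remain open. The results are asymptotic, and we have no bound on the time which passes before exponential convergence sets in. We do not know whether (1) converges almost everywhere for every system without solutions at infinity, since degenerate saddles can then occur. Finally, Theorem 4 uses labels and a counter, and the global behavior of the unmodified rule on directed graphs is not settled here.
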